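# GRADIENT DESCENT CAN TAKE EXPONENTIAL TIME TO FIND ITS CONVERGENCE DIRECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gradient descent (GD) typically approaches a nondegenerate minimum along an extreme eigenvector of the Hessian. We ask how many iterations pass before this direction appears. For every large condition number $\kappa$, we construct a real analytic, strongly convex, $L$-smooth loss on $\mathbb R^4$, with Lipschitz Hessian, on which GD follows a different eigenvector for a time exponential in $\kappa$. One loss works for every learning rate in $[(1+\epsilon)/L,2/L)$ and for all but a fraction $2/\kappa$ of the initial points in a ball of radius polynomial in $\kappa$. We also prove an upper bound that holds outside a small set of learning rates. It matches the leading exponent when the spectral gap is at least of order $1/\kappa$ and the learning rate is bounded away from $2/L$. For a fixed learning rate below $1/L$, the time is polynomial in $\kappa$ and the inverse gap.

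## 1 INTRODUCTION

Chen et al. (2026) proved that, under mild assumptions, almost every GD trajectory converging to a nondegenerate minimum either has a limiting direction or alternates along a line. They left a quantitative version for future work. We show that any such version must allow an exponentially long wait, even for globally strongly convex losses and generic learning rates.

For $n\ge2$, let $\mathcal F_\kappa^n$ be the set of $f\in C^3(\mathbb R^n)$ with $\nabla f(\mathbf 0)=\mathbf 0$ and

$$\kappa^{-1}I\preceq\nabla^2f(\mathbf x)\preceq I,\qquad \|\nabla^2f(\mathbf x)-\nabla^2f(\mathbf x')\|\le\|\mathbf x-\mathbf x'\|.$$

For $0<\eta<2$, we study

$$\mathbf x_{k+1}=F(\mathbf x_k),\qquad F(\mathbf x)=\mathbf x-\eta\nabla f(\mathbf x),$$

in exact arithmetic, with $\mathbf x_0$ uniform in the closed ball $B(\mathbf 0,R)$. An $L$-smooth strongly convex loss with $M$-Lipschitz Hessian takes this form after rescaling. Learning rates are then measured in units of $1/L$ and distances in units of $L/M$.

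To illustrate the question, suppose that the two smallest Hessian eigenvalues at $\mathbf 0$ and their difference are of order $1/\kappa$. If $f$ is quadratic, GD is the power method, and the direction appears after $O(\kappa)$ steps. If $f$ is not quadratic, GD reaches the region where it is nearly quadratic after at most about $N=(\kappa/\eta)\log R$ steps. One might therefore expect a total of $N+O(\kappa)$. For $\eta>1$, the worst case is instead about $2^N$.

Our contributions are as follows:

- **An exponential lower bound:** For large $\kappa$ and $R\ge\kappa^{C(\epsilon)}$, one analytic loss makes GD wait $2^{(1-\epsilon)(\kappa/\eta)\log R}$ steps for every $\eta\in[1+\epsilon,2)$. Choosing a constant learning rate at random from this range does not help.
- **A matching upper bound:** In fixed dimension, with a gap at least of order $1/\kappa$, no loss in the class needs more than $2^{(1+\epsilon)(\kappa/\eta)\log R}$ steps for $\eta\in[1+\epsilon,2-\epsilon]$. This holds outside small sets of learning rates and initial points.
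- **A transition at $1/L$:** In the same setting, the worst case for $\eta\in[\epsilon,1-\epsilon]$ is $\Theta(\kappa^2\log R)$.

## 2 RELATED WORKS

Kurdyka et al. (2000) proved Thom's conjecture that convergent analytic gradient flows have a limiting direction. For GD, let $0<\lambda_1<\lambda_2\le\dots\le\lambda_{n-1}<\lambda_n$ be the Hessian eigenvalues at the minimum. In Chen et al. (2026), the authors assume that $F^{-1}$ preserves null sets. They show that almost every convergent trajectory aligns with the eigenvector of $\lambda_1$ if $\eta<2/(\lambda_1+\lambda_n)$, and alternates along that of $\lambda_n$ if $2/(\lambda_1+\lambda_n)<\eta<2/\lambda_n$. In Bégout et al. (2026), the authors independently prove generic alignment and obtain asymptotic rates under non-resonance assumptions. Neither result bounds the waiting time uniformly over a class of losses. For quadratics, such bounds come from the analysis of the randomly started power method (Kuczyński & Woźniakowski, 1992).

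Our question is modeled on saddle avoidance, where the almost-everywhere theorem of Lee et al. (2016) was followed by the exponential lower bound of Du et al. (2017). That construction is nonconvex and uses a chain of saddles in growing dimension. Ours has one critical point and four variables. In Muşat & Boumal (2025), the authors use Fubini's theorem to show that $F^{-1}$ preserves null sets for almost every $\eta$. They also glue two quadratics to obtain a failure at one value of $\eta$. Our upper bound makes their Fubini argument quantitative along a trajectory, and our lower bound shows that a near failure can occupy a whole interval of learning rates.

Finally, convex functions whose gradient curves have no limiting direction are constructed in Bolte & Pauwels (2022) and Daniilidis et al. (2022). We borrow the idea of slowly rotating level sets from this literature. In our example the limiting direction exists, and the rotation serves to make the position of the iterate record the learning rate.

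## 3 MAIN RESULTS

Let $a\ge b$ be the two largest of the numbers $|1-\eta\lambda_i|$, and let $\gamma=a-b$. When $\gamma>0$, let $\mathbf e$ be a unit eigenvector belonging to $a$. It spans the line predicted by Chen et al. (2026). Write $\mathbf x=x^\parallel\mathbf e+\mathbf x^\perp$ and, for $0<\alpha\le1$, define

$$\mathcal C_\alpha=\{\mathbf x:\|\mathbf x^\perp\|<\alpha|x^\parallel|\},\qquad T_\alpha=\inf\{k:\mathbf x_j\in\mathcal C_\alpha\text{ for all }j\ge k\}.$$

Thus $T_1$ is the time needed to settle within $45^\circ$ of the predicted line. Logarithms are natural unless a base is shown.

**Theorem 1:** For every $\epsilon\in(0,1/10]$ there are $C,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, $R\ge\kappa^C$ and $m=(1+\epsilon/2)/\kappa$. Then there are a real analytic $f\in\mathcal F_\kappa^4$ and a set $\mathcal G\subset B(\mathbf 0,R)$ of relative volume at least $1-2/\kappa$ such that:

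- The eigenvalues $\lambda_1,\dots,\lambda_4$ are within $\kappa^{-2}$ of $m,\ 2m,\ 1/3,\ 1-\epsilon m$, and $F^{-1}$ preserves null sets for every $\eta\in(0,2)$.
- For every $\mathbf x_0\in\mathcal G$ and $\eta\in[\epsilon,2)$, there is a unit eigenvector $\mathbf v$ of $\lambda_2$ with

$$\Big\|\frac{\mathbf x_k}{\|\mathbf x_k\|}-\mathbf v\Big\|\le\frac C\kappa\qquad\text{for all }\ C\kappa\log R\le k\le T^*,\tag{1}$$

where

$$T^*=\begin{cases}C^{-1}\kappa^2\log R,&\epsilon\le\eta<1+\epsilon,\\[2pt] 2^{(1-\epsilon)(\kappa/\eta)\log R},&1+\epsilon\le\eta<2.\end{cases}$$

In particular, $T_1>T^*$ whenever $\gamma>0$.

This loss satisfies all the hypotheses of Chen et al. (2026). Since $\lambda_1+\lambda_4>1$, the exponential bound includes learning rates from both their fixed-direction regime and their alternating regime.

**Theorem 2:** Let $f\in\mathcal F_\kappa^n$, $R\ge1$, $\alpha\in(0,1]$ and $\delta\in(0,1)$. For $\eta\in(0,2)$ with $\gamma>0$, put $q=\max\{1-\eta/\kappa,\eta-1\}$, and let $N$ be the least positive integer with $Rq^N\le\alpha\gamma/16$. Each of the following bounds holds with probability at least $1-\delta$, with an absolute constant $C$.

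- (a) If $\eta$ lies outside a set of measure at most $\delta$, which depends only on $f,R,\delta$, then
$$T_\alpha\le\frac C\gamma\,2^N\log\frac{nR}{\alpha\delta}.$$
- (b) If $\eta<1$, then
$$T_\alpha\le\frac C\gamma\Big(N\log\frac2{1-\eta}+\log\frac{nR}{\alpha\delta}\Big).$$
- (c) Suppose the first $N$ steps instead use independent learning rates, uniform in a closed interval $J\subset(0,2)$ of length $h$, where $N$ is computed from the maximum of $q$ over $J$. Then
$$T_\alpha\le\frac C\gamma\,N\log\frac{2nNR}{h\alpha\delta}.$$

We derive both theorems from four lemmas, which are proved in the appendices.

### 3.1 PROOF OF THEOREM 1

In a curved valley, GD runs slightly off the valley floor, at an offset that depends on $\eta$. We shape the valley so that the curvature at this offset is exactly $1/\eta$, for all $\eta\in[1+\epsilon,2]$ at once. Across the valley, GD then converges quadratically, like Newton's method. Along it, GD still needs about $(\kappa/\eta)\log R$ steps. The coordinates that must eventually dominate become doubly exponentially small during this time, and their relative size can recover only geometrically.

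Here and in Appendices A and B, constants in $O(\cdot)$ depend only on $\epsilon$. We choose $C$ large in terms of these constants, and then $\kappa_0$.

Write points as $\mathbf p=(z,\mathbf y)\in\mathbb C\times\mathbb R^2$ with $z=re^{i\vartheta}$, and put

$$c=m^2,\quad\omega=1+ic,\quad w=\vartheta-c\log r,\quad\phi_0(w)=\tfrac12\big(m\cos^2w+\tfrac13\sin^2w\big).$$

The level curves of $w$ are logarithmic spirals. For a periodic function $\phi$, the gradient of $r^2\phi(w)$ is $z\psi(w)$, where $\psi=2\phi+i\omega\phi'$. Since $w=\operatorname{Im}(\bar\omega\log z)$, a GD step on $r^2\phi(w)$ sends $w$ to

$$G_\eta(w)=w+\operatorname{Im}\big[\bar\omega\log(1-\eta\psi(w))\big].\tag{2}$$

**Lemma 1:** There are smooth $\pi$-periodic functions $\phi,\Lambda$ with the following properties.

- (a) $\phi-\phi_0$ and $\phi'-\phi_0'$ are $O(m^3)$, and $\phi'''=O(m^{-4})$. Moreover, $\phi''-\phi_0''=O(m^3)$ for $m^3\le|w|\le\pi/2$, and $\phi''=\Lambda+O(m)$ for $|w|\le m$.
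- (b) $1/3\le\Lambda\le1-\epsilon/3$, and $\Lambda^{(j)}=O(m^{-4j})$ for $j\le3$.
- (c) For each $\eta\in[1+\epsilon,2]$ there is $w_\eta=O(m^4)$ with
$$G_\eta(w_\eta)=w_\eta,\qquad G_\eta'(w_\eta)=0,\qquad\eta\Lambda(w_\eta)=1.$$

The next lemma places this valley in a convex loss. We use the rotating coordinates $u+iv=ze^{-ic\log_+r}$, where $\log_+=\max\{\log,0\}$, and the quadratics

$$Q=\tfrac12\big(mz_1^2+\tfrac13z_2^2+2my_1^2+(1-2m)y_2^2\big),$$
$$Q_*=\tfrac12\big(2mz_1^2+\tfrac13z_2^2+my_1^2+(1-\epsilon m)y_2^2\big).$$

**Lemma 2:** There is a smooth function $f_0$, even in each of $z,y_1,y_2$, with the following properties.

- (a) $\kappa^{-1}I\preceq\nabla^2f_0\preceq I$, and $\nabla^2f_0$ is $m^{-7}$-Lipschitz. Also, $f_0=Q_*$ near $\mathbf 0$, and $f_0=Q$ where $r\le1\le\|\mathbf p\|$.
- (b) $\nabla_zf_0=e^{ic\log_+r}(mu+iv/3)+E$. Here $E=O(m^2r)$ if $r\ge1$, and $E=O(mr)$ if $\|\mathbf y\|\le r$.
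- (c) If $r\ge1$, then $1.9m\le\partial_{y_i}^2f_0\le1-1.9m$.
- (d) If $r\ge2$ and $\|\mathbf y\|\le m^6r$, then $f_0=r^2\phi(w)+\frac12\Lambda(w)\|\mathbf y\|^2$.

Run GD on $f_0$ with $\eta\in[\epsilon,2]$, starting in

$$\mathcal G_0=\{\|\mathbf p\|\le R_0,\ |u|\ge mR_0\},\qquad R_0=m^7R.$$

The map $z\mapsto u+iv$ rotates each circle, so it preserves the uniform measure on the ball. A coordinate of a uniform point in the unit ball of $\mathbb R^4$ has density at most $8/(3\pi)$. Hence $\mathcal G_0$ has relative volume at least $1-1.7m\ge1-2/\kappa$.

Put $\tau_k=|v_k/u_k|$ and $\xi_k=\|\mathbf y_k\|/r_k$. In both cases of Lemma 2(b) we have $r_{k+1}/r_k\in[1/4,2]$, so the frame turns by $O(m^2)$ in one step. Therefore

$$u_{k+1}=(1-\eta m)u_k+E_k,\qquad v_{k+1}=(1-\eta/3)v_k+E_k',\tag{3}$$

where the errors are $O(m^2r_k)$ if $r_k\ge1$, and $O(mr_k)$ if $\xi_k\le1$.

By evenness, $\partial_{y_i}f_0$ is $y_i$ times an average of $\partial_{y_i}^2f_0$. Note also that $|1-\eta t|\le1-\eta s$ for $t\in[s,1-s]$ and $\eta\le2$. Thus $\|\mathbf y_k\|$ never increases, and

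$$\|\mathbf y_{k+1}\|\le(1-1.9\eta m)\|\mathbf y_k\|\qquad\text{if }r_k\ge1.\tag{4}$$

**Step 1: entering the valley.** If $r_k\ge1$ and $\tau_k\le1/m$, equation 3 gives

$$u_{k+1}/u_k=1-\eta m+O(m^2(1+\tau_k)),\qquad\tau_{k+1}\le(1-\eta/4)\tau_k+O(m^2).$$

The bound $\tau_k\le1/m$ holds initially and is therefore preserved. Until $r_k$ falls below $1$, we obtain

$$\tau_k\le\frac{(1-\eta/4)^k}m+O(m^2),\qquad u_k=u_0\exp\big(-\eta mk(1+O(m))+O(m)\big).\tag{5}$$

In particular, $r_k<1$ for some $k=O(\kappa\log R)$. Define

$$K=\Big\lceil\frac{(1-\epsilon/4)\log R}{\eta m}\Big\rceil\ge\Big(1-\frac{3\epsilon}4\Big)\frac\kappa\eta\log R.$$

Since $|u_0|\ge m^8R$, induction with equation 5 gives $r_k\ge\frac12m^8R^{\epsilon/5}>2$ for $k\le K$. In this range, equations 4 and 5 give $\xi_k\le(2/m)e^{-\eta mk/2}$. Hence there is $K_0=O(\kappa\log\kappa)$ such that

$$\tau_k=O(m^2),\qquad\xi_k\le m^7\qquad(K_0\le k\le K).\tag{6}$$

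By symmetry we may assume $u_0>0$, so that $w_k=O(m^2)$ for these $k$.

**Step 2: collapse of $\mathbf y$.** For $K_0\le k<K$, Lemma 2(d) and Lemma 1(b) give

$$w_{k+1}=G_\eta(w_k)+O(m^{-4}\xi_k^2),\qquad\xi_{k+1}=(1+O(m))\,|1-\eta\Lambda(w_k)|\,\xi_k.\tag{7}$$

We have $|1-\eta\Lambda|\le1-\eta\epsilon/3$, and $K_0\le K/2$ because $R\ge\kappa^C$. So for every $\eta\in[\epsilon,2]$,

$$\log(1/\xi_K)\ge\epsilon^2K/8.\tag{8}$$

Now let $\eta\ge1+\epsilon$. For $|w|\le m$, both $\psi$ and $\phi'$ are $O(m)$. Differentiating equation 2 there gives

$$G_\eta'=1-\eta\Lambda+O(m),\qquad G_\eta''=O(m^{-4}).$$

Put $\Delta_k=|w_k-w_\eta|+\xi_k$. Since $|G_\eta'|\le1-\epsilon/4$ and $m^{-4}\xi_k\le m^3$, equation 7 yields

$$\Delta_{k+1}\le(1-\epsilon/5)\Delta_k.$$

By Lemma 1(c), we also have $G_\eta(w)-w_\eta=O(m^{-4}|w-w_\eta|^2)$ and $1-\eta\Lambda(w)=O(m^{-4}|w-w_\eta|)$. Hence

$$m^{-5}\Delta_{k+1}\le(m^{-5}\Delta_k)^2.$$

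The linear estimate gives $m^{-5}\Delta_{K_1}\le1/e$ for some $K_1=K_0+O(\log\kappa)$. From then on we use the quadratic estimate. As $K_1\le(\epsilon/8)\kappa\log R$,

$$\log(1/\xi_K)\ge2^{K-K_1}\ge2^{(1-\epsilon)(\kappa/\eta)\log R}.\tag{9}$$

**Step 3: slow recovery.** Let $k\ge K$. While $\xi_k\le1$ and $\tau_k\le1$, equation 3 gives

$$u_{k+1}=(1+O(m))u_k,\qquad\tau_{k+1}\le(1-\eta/3)\tau_k+O(m).$$

So $u_k$ keeps its sign, $\tau_k$ stays $O(m)$, and $r_{k+1}=(1+O(m))r_k$. Since $\|\mathbf y_k\|$ does not increase, $\xi_k\le\xi_Ke^{C_1m(k-K)}$ for some $C_1=O(1)$. By induction,

$$\xi_k\le\xi_K^{1/2}\le m\qquad\text{for }\ 0\le k-K\le\frac{\log(1/\xi_K)}{2C_1m}.$$

By equations 8 and 9, this range extends beyond $T^*$.

Once $r_k<1$ in this range, we have $\|\mathbf p_k\|\le2$. This bound persists because GD is nonexpansive, so the frame angle is $O(m^2)$ from then on. Thus $\mathbf p_k/\|\mathbf p_k\|=(1,0,0,0)+O(m)$ for $C\kappa\log R\le k\le T^*$. This vector belongs to the second smallest eigenvalue of $\nabla^2Q_*$.

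**Step 4: rescaling and analyticity.** The function $m^{-14}f_0(m^7\mathbf x)$ belongs to $\mathcal F_\kappa^4$. It satisfies equation 1 on $\mathcal G=m^{-7}\mathcal G_0$, with error at most $C/(2\kappa)$.

Let $f$ be its convolution with a centered isotropic Gaussian. Then $f$ is real analytic. It keeps the Hessian bounds and the symmetries, so $f\in\mathcal F_\kappa^4$. As the variance tends to zero, the gradient and Hessian converge uniformly. Equation 1 involves boundedly many iterates, whose norms have a positive lower bound uniform in $\mathbf x_0$ and $\eta$. It therefore holds for $f$ when the variance is small, as does the eigenvalue claim.

Finally, $\nabla^2Q$ and $\nabla^2Q_*$ have no common eigenvalue in $[1/2,\infty)$. By Lemma 2(a), the same is true of the Hessians of $f$ at two suitable points. So for each $\eta\in(0,2)$, the analytic function $\det DF$ is not identically zero. Thus $F$ is a local diffeomorphism off a closed null set, and $F^{-1}$ preserves null sets. $\square$

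### 3.2 PROOF OF THEOREM 2

Near the minimum, the points that align late form a thin set.

**Lemma 3:** Let $\Omega=B(\mathbf 0,\alpha\gamma/16)$. Both $\Omega$ and $\Omega\cap\mathcal C_\alpha$ are forward invariant. The set $A_K=\{\mathbf x\in\Omega:F^K(\mathbf x)\notin\mathcal C_\alpha\}$ meets every line parallel to $\mathbf e$ in length at most $e^{-\gamma K/2}$.

The next lemma bounds the probability of reaching a thin set. We write $\sigma_{\min}$ for the smallest singular value.

**Lemma 4:** Let $D\subset\mathbb R^d$ be open. Let $\Phi_0,\dots,\Phi_{k-1}:D\to D$ be $C^2$ maps with $H$-Lipschitz derivatives, where $H\ge1$. Let $P$ be a convex body that contains a unit ball and satisfies $P+B(\mathbf 0,1)\subset D$. Take $\mathbf p_0$ uniform in $P$ and $\mathbf p_{j+1}=\Phi_j(\mathbf p_j)$. For $t_j\in(0,1]$, define

$$W_k=1+\sum_{j<k}\frac1{t_j}\prod_{l=j}^{k-1}\frac1{t_l}.$$

If a Borel set $A$ meets every line parallel to a given unit vector in length at most $\ell$, then

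$$\mathbb P\big(\mathbf p_k\in A\ \text{ and }\ \sigma_{\min}(D\Phi_j(\mathbf p_j))\ge2t_j\text{ for all }j<k\big)\le3dHW_k\ell.$$

Put $\sigma_j=\sigma_{\min}(I-\eta\nabla^2f(\mathbf x_j))$. Since $\|\mathbf x_N\|\le Rq^N$, we have $\mathbf x_N\in\Omega$. For fixed $\eta$, Lemmas 3 and 4 give

$$\mathbb P\big(T_\alpha>N+K\ \text{ and }\ \sigma_j\ge2t_j\text{ for all }j<N\big)\le6nW_Ne^{-\gamma K/2}.\tag{10}$$

We will also use that, for any fixed $\mathbf x$ and $0<s\le1/2$,

$$\big|\{\eta\in[0,2]:\sigma_{\min}(I-\eta\nabla^2f(\mathbf x))<s\}\big|\le8ns.\tag{11}$$

Indeed, only eigenvalues $\lambda\ge1/4$ contribute, and each contributes length at most $2s/\lambda$.

**Part (a).** Here $\mathbf x_j$ depends on $\eta$, so equation 11 cannot be applied to $\sigma_j$ directly. We therefore make $\eta$ a coordinate. Let

$$\Phi(\mathbf x,\eta)=(\mathbf x-\eta\nabla f(\mathbf x),\eta),\qquad D=\mathbb R^n\times(-2,4),\qquad P=B(\mathbf 0,R)\times[0,2].$$

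We may take $H=6$. Along orbits from $P$ we have $\|\nabla f\|\le R$ and $\sigma_j\le1$. Inverting the block triangular matrix $D\Phi$ then gives $\sigma_{\min}(D\Phi)\ge\sigma_j/(3R)$. Define

$$\theta=\frac{\delta^2}{4\cdot10^4n^2R},\qquad t_k=\theta^{3\cdot2^k-k-2}.$$

Then $t_0=\theta$ and $t_{k+1}=\theta^{k+1}t_k^2$. The products in $W_k$ telescope, giving $W_0t_0=\theta$ and

$$W_kt_k=t_k+\sum_{j<k}\theta^{(j+1)+\dots+k}\le3\theta^k\qquad(k\ge1).\tag{12}$$

Consider the event that $k$ is the first index with $\sigma_k<6Rt_k$. Apply Lemma 4 along the $\eta$-axis, with $\ell=48nRt_k$ from equation 11. This event has probability at most $1296n^2RW_kt_k$. By equation 12, the sum over all $k$ is at most $10^4n^2R\theta=\delta^2/4$.

By Markov's inequality, outside a set of $\eta$ of measure at most $\delta$,

$$\mathbb P_{\mathbf x_0}(\sigma_k\ge6Rt_k\text{ for all }k)\ge1-\delta/2.$$

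For such $\eta$, use equation 10 with $W_N\le1/t_N\le\theta^{-3\cdot2^N}$. Its right side is at most $\delta/2$ once

$$K\ge\frac2\gamma\Big(3\cdot2^N\log\frac1\theta+\log\frac{12n}\delta\Big).$$

Since $\gamma\le1$, this proves (a).

**Part (b).** We always have $\sigma_j\ge1-\eta$. Apply equation 10 with $t_j=t=(1-\eta)/2$, for which $W_N\le2t^{-N-1}$.

**Part (c).** Now the $j$-th learning rate is independent of $\mathbf x_j$. Put $t=h\delta/(32nN)$. By equation 11, the probability that $\sigma_j<2t$ for some $j<N$ is at most $\delta/2$. Conditionally on the learning rates, equation 10 still holds, since Lemma 4 allows different maps at different steps. Apply it with $t_j=t$. $\square$

### 3.3 TIGHTNESS AND DISCUSSION

Fix $n=4$, $\alpha=1$ and $\delta$. Consider losses with $\gamma\ge\epsilon/\kappa$ for $\eta\in[\epsilon,2-\epsilon]$, a class that includes the loss of Theorem 1. For large $\kappa$ we have $q=1-\eta/\kappa$ in this range, so

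$$N\le1+\frac\kappa\eta\log\frac{16\kappa R}\epsilon.$$

Let $R$ be at least a sufficiently large power of $\kappa$. Outside the exceptional sets, Theorem 2(a) gives

$$\log_2T_1\le(1+\epsilon)\frac\kappa\eta\log R.$$

For $\eta\ge1+\epsilon$, Theorem 1 gives the reverse inequality with $1-\epsilon$ in place of $1+\epsilon$. Thus **the base 2 is optimal in both theorems**. For $\eta\in[\epsilon,1-\epsilon]$, Theorem 2(b) gives $O(\kappa^2\log R)$, which again matches Theorem 1.

The exceptional set of learning rates in Theorem 2(a) cannot be removed. Fix one $\eta\in[1+\epsilon,2)$, and build $f_0$ from $\phi=\phi_0$ and $\Lambda\equiv1/\eta$. Lemma 2 still holds, equation 7 gives $\xi_K=0$, and Step 3 applies forever. Step 4 then gives analytic losses with arbitrarily large $T_1$, for the same $\kappa$ and $R$.

Theorem 1 also limits what experiments on convergence directions can show. A normalized iterate can stay nearly constant for exponentially many steps and still be almost orthogonal to its limit.

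## 4 CONCLUSION

Which direction GD selects changes at $2/(\lambda_1+\lambda_n)$. The worst-case time to select it changes at a different threshold, $1/L$. Above this threshold, a curved valley can tune itself to a constant learning rate and delay alignment exponentially. Redrawing the learning rate at each early step removes the exponential delay.

Some questions remain open.

- Our lower bound needs $R\ge\kappa^C$. We do not know whether an exponential delay over an interval of learning rates can occur for bounded $R$.
- Our bounds are not matched as $\eta$ approaches $1/L$ or $2/L$.
- The construction uses a specially shaped valley. Polynomial losses of bounded degree may admit better bounds.

## APPENDIX A: PROOF OF LEMMA 1

Fix a smooth even cutoff $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. We will arrange that a GD step at $w_\eta$ multiplies $z$ by $e^{-\omega s}$ for some real $s=s(\eta)$. Define

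$$A(s)=\operatorname{Re}[\bar\omega(1-e^{-\omega s})]=1-e^{-s}(\cos cs-c\sin cs),$$
$$B(s)=\operatorname{Im}[1-e^{-\omega s}]=e^{-s}\sin cs,$$
$$\Gamma(s)=\operatorname{Im}[\bar\omega(e^{\omega s}-1)]=c+e^s(\sin cs-c\cos cs).$$

Direct computation gives

$$A'=(1+c^2)e^{-s}\cos cs,\qquad\Gamma'=(1+c^2)e^s\sin cs,\qquad A'B-AB'=e^{-2s}\Gamma.\tag{13}$$

With dots denoting derivatives in $\eta\in[1,3]$, solve

$$\eta\dot s=\frac{A-2B\Gamma}{A'},\qquad\eta\dot w_\eta=-\Gamma,\qquad w_1=0,\tag{14}$$

where $s(1)$ is the small solution of $A(s)=m$.

The first right side is analytic in $(s,c)$ near zero and equals $s+O(s^2)$. So the solution exists on $[1,3]$, with $s=\eta m(1+O(m))$ and $\dot s,\ddot s=O(m)$. Equation 13 then gives

$$\dot w_\eta=-\tfrac12\eta m^4(1+O(m)),$$

and the next two derivatives of $w_\eta$ are $O(m^4)$. Hence $\eta\mapsto w_\eta$ is a diffeomorphism onto an interval of length $O(m^4)$. The $j$-th derivative of its inverse is $O(m^{-4j})$ for $j\le3$.

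On this interval define $\tilde\phi(w_\eta)=A(s)/(2\eta)$. By equation 14,

$$\tilde\phi'(w_\eta)\dot w_\eta=\frac{\eta A'\dot s-A}{2\eta^2}=-\frac{B\Gamma}{\eta^2},\qquad\text{so}\qquad\tilde\phi'(w_\eta)=\frac B\eta.$$

Differentiating again and using equation 13,

$$\tilde\phi''(w_\eta)=\frac{e^{-2s}+2BB'}{\eta A'}=\frac1\eta+O(m),\qquad\tilde\phi'''=O(m^{-4}).$$

Since $\tilde\phi(0)=\phi_0(0)$ and $B=O(m^3)$, both $\tilde\phi-\phi_0$ and its derivative are $O(m^3)$.

Next we extend $\tilde\phi$. Take a smooth $\zeta(\eta)\in[0,1]$, supported in $(1+\epsilon/2,3)$ and equal to $1$ near $[1+\epsilon,2]$. Regard $\zeta$ and $\zeta/\eta$ as functions of $w$, extended by zero. Let $\rho$ solve $\rho''=\zeta(\tilde\phi''-\phi_0'')$ and agree with $\tilde\phi-\phi_0$ near $\{w_\eta:1+\epsilon\le\eta\le2\}$.

The function $\rho''$ is bounded and has support of length $O(m^4)$. Hence $\rho,\rho'=O(m^3)$ on $[-\pi/2,\pi/2]$. On that interval put

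$$\phi=\phi_0+\chi(2w)\rho,\qquad\Lambda=\frac\zeta\eta+\frac{1-\zeta}3,$$

and extend both periodically. Properties (a) and (b) follow, since $\phi_0''=1/3+O(m)$ for $|w|\le m$ and $1/(1+\epsilon/2)\le1-\epsilon/3$.

For (c), the identity $\eta\Lambda(w_\eta)=1$ is immediate. The number $\psi$ is determined by $\operatorname{Re}(\bar\omega\psi)=2\phi$ and $\operatorname{Im}\psi=\phi'$. At $w_\eta$ these equal $A/\eta$ and $B/\eta$, so

$$1-\eta\psi(w_\eta)=e^{-\omega s}.$$

As $\bar\omega\omega s$ is real, $G_\eta(w_\eta)=w_\eta$. Moreover,

$$(\partial_\eta G_\eta)(w_\eta)=-\operatorname{Im}\frac{\bar\omega\psi}{1-\eta\psi}=-\frac\Gamma\eta=\dot w_\eta.$$

Differentiating $G_\eta(w_\eta)=w_\eta$ in $\eta$ now gives $G_\eta'(w_\eta)\dot w_\eta=0$. Since $\dot w_\eta\ne0$, the lemma is proved. $\square$

## APPENDIX B: PROOF OF LEMMA 2

Fix a smooth even function $U$ with $U(t)=t^2/2$ for $|t|\le1$, with $0\le U''\le1$, and with $U''=0$ for $|t|\ge2$. Then $|U'|\le2$. Put

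$$\beta(t)=m^{12}U(t/m^6)\chi(t/m^4).$$

This function equals $t^2/2$ for $|t|\le m^6$ and vanishes for $|t|\ge2m^4$. It satisfies

$$\beta=O(m^{10}),\quad\beta'=O(m^6),\quad\beta''=U''(t/m^6)+O(m^2),\quad\beta'''=O(m^{-6}).\tag{15}$$

With $\nu_1=2m$ and $\nu_2=1-2m$, define for $r>0$

$$S=r^2\phi(w)+\sum_{i=1}^2\big(\tfrac12\nu_iy_i^2+h_i\big),\qquad h_i=r^2(\Lambda(w)-\nu_i)\beta(y_i/r).$$

For a small constant $\varrho=\varrho(\epsilon)>0$, set

$$f_0=Q+(1-\chi(r))(S-Q)+\chi(2\|\mathbf p\|^\varrho)(Q_*-Q).$$

The second term vanishes for $r\le1$, and the third vanishes for $\|\mathbf p\|\ge1$. Smoothness, the symmetries, property (d) and the two identities in (a) are clear. We check the estimates in three regions.

**The region $r\ge2$.** Here $f_0=S$. Since $S(e^{\omega t}z,e^t\mathbf y)=e^{2t}S(z,\mathbf y)$, it suffices to estimate $S$ at $r=1$. In the orthonormal polar frame $(\mathbf e_r,\mathbf e_\vartheta)$,

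$$\nabla^2(r^2\phi(w))=\begin{pmatrix}2\phi-3c\phi'+c^2\phi''&\phi'-c\phi''\\ \phi'-c\phi''&2\phi-c\phi'+\phi''\end{pmatrix}.$$

By Lemma 1(a), in the $(u,v)$ frame this equals

$$\operatorname{diag}(m,1/3)+(\phi''-\phi_0'')\mathbf e_\vartheta\mathbf e_\vartheta^\top+O(m^2).$$

The middle term is $O(m^3)$ unless $w$ is within $m^3$ of $\pi\mathbb Z$. In that case $\mathbf e_\vartheta=\pm\mathbf e_v+O(m^3)$ and $1/3+\phi''-\phi_0''=\Lambda+O(m)$.

On the support of $h_i$ we have $\nabla(y_i/r)=\mathbf e_{y_i}+O(m^4)$. Equation 15 and Lemma 1(b) give $\beta\Lambda''=O(m^2)$ and $\beta'\Lambda'=O(m^2)$. Consequently, $h_i$ and $\nabla h_i$ are $O(m^6)$, and

$$\nabla^2h_i=(\Lambda-\nu_i)\,U''(y_i/m^6)\,\mathbf e_{y_i}\mathbf e_{y_i}^\top+O(m^2).$$

The number $\nu_i+(\Lambda-\nu_i)U''$ lies between $\nu_i$ and $\Lambda$. Altogether, for $r\ge1$ and in the rotating frame,

$$\nabla^2S=\operatorname{diag}(m,\ell_0,\ell_1,\ell_2)+O(m^2),\qquad\ell_j\in[2m,1-2m].$$

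Since $m-1/\kappa=\epsilon/(2\kappa)$, this proves the Hessian bounds and (c). The same estimates give $\nabla^3S=O(m^{-6}/r)$. Property (b) follows from $\psi=2\phi_0+i\phi_0'+O(m^2)$ and

$$e^{iw}(2\phi_0+i\phi_0')=m\cos w+\tfrac i3\sin w.$$

**The region $1\le r\le2$.** Here $w-\vartheta=O(m^2)$. So $S-Q$ and its gradient are $O(m^2)$, uniformly in $\mathbf y$. It follows that

$$\nabla f_0=\nabla Q+O(m^2),\qquad\nabla^2f_0=\chi(r)\nabla^2Q+(1-\chi(r))\nabla^2S+O(m^2).$$

This gives the Hessian bounds, (b) and (c). Third derivatives are again $O(m^{-6})$.

**The region $r\le1$.** The first two derivatives of $\chi(2\|\mathbf p\|^\varrho)$ are bounded by absolute multiples of $\varrho/\|\mathbf p\|$ and $\varrho/\|\mathbf p\|^2$. Also, $\|\nabla^2(Q_*-Q)\|\le2m$. For small $\varrho$, the Hessian of $f_0$ is therefore within $\epsilon m/3$ of a convex combination of $\nabla^2Q$ and $\nabla^2Q_*$. Its spectrum lies in $[(1-\epsilon/3)m,1]\subset[1/\kappa,1]$. Finally, $\nabla f_0=\nabla Q+O(m\|\mathbf p\|)$, which gives (b), and $\nabla^3f_0=O(m)$.

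Thus $\|\nabla^3f_0\|\le m^{-7}$ everywhere when $\kappa$ is large. $\square$

## APPENDIX C: PROOF OF LEMMA 3

We use an invariant cone, as in Chen et al. (2026), but apply it to differences of trajectories. The ball $\Omega$ is invariant because $F$ is a contraction fixing $\mathbf 0$. On $\Omega$, the map $F-DF(\mathbf 0)$ is $(\alpha\gamma/8)$-Lipschitz.

Let $\mathbf d$ be the difference of two points of $\Omega$, and $\mathbf d_+$ the difference of their images. If $\mathbf d\in\mathcal C_\alpha$, then $\|\mathbf d\|\le2|d^\parallel|$, so

$$|d_+^\parallel|\ge(a-\gamma/4)|d^\parallel|,\qquad\|\mathbf d_+^\perp\|\le\alpha(b+\gamma/4)|d^\parallel|.$$

Hence $\mathbf d_+\in\mathcal C_\alpha$. Taking one of the points to be $\mathbf 0$ proves the invariance of $\Omega\cap\mathcal C_\alpha$.

If $\mathbf d\notin\mathcal C_\alpha$, then $\|\mathbf d\|\le2\|\mathbf d^\perp\|/\alpha$, so $\|\mathbf d_+^\perp\|\le(b+\gamma/4)\|\mathbf d^\perp\|$. A trajectory starting in $A_K$ is outside the cone up to time $K$. It therefore satisfies

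$$|x_K^\parallel|\le\|\mathbf x_K^\perp\|/\alpha\le(b+\gamma/4)^K/16.$$

If two points of $A_K$ differ by $s\mathbf e$, it follows that $(a-\gamma/4)^K|s|\le(b+\gamma/4)^K$. Since $a\le1$, we conclude that $|s|\le(1-\gamma/2)^K\le e^{-\gamma K/2}$. $\square$

## APPENDIX D: PROOF OF LEMMA 4

Let $\mathbf v$ be the given unit vector, let $E\subset P$ be the event in question, and put $\Psi=\Phi_{k-1}\circ\dots\circ\Phi_0$. On the open set where $D\Psi$ is invertible, $(D\Psi)^{-1}\mathbf v$ is a $C^1$ vector field. Its local flow $\varphi_s$ is injective and satisfies

$$\Psi(\varphi_s(\mathbf p))=\Psi(\mathbf p)+s\mathbf v.\tag{16}$$

Put $s_0=1/(2dHW_k)$ and $\pi_j=\prod_{l=j}^{k-1}t_l^{-1}$. For $\mathbf p_0\in E$, let $\mathbf p_j(s)$ be the orbit of $\varphi_s(\mathbf p_0)$.

As long as $\sigma_{\min}(D\Phi_j(\mathbf p_j(s)))\ge t_j$ for all $j<k$, equation 16 gives $\|\dot{\mathbf p}_j\|\le\pi_j$. For $|s|\le s_0$, the matrix $D\Phi_j(\mathbf p_j(s))$ then changes by at most $H\pi_js_0\le t_j/2$, and $\mathbf p_0(s)$ moves by at most $1/(2d)$. By continuation, the flow exists on $E$ for $|s|\le s_0$, and these estimates hold throughout.

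In particular, $\varphi_s(E)\subset P'=P+B(\mathbf 0,1/(2d))$. As $P$ is convex and contains a unit ball,

$$|P'|\le\big(1+1/(2d)\big)^d|P|\le e^{1/2}|P|.$$

Jacobi's formula gives

$$\Big|\frac d{ds}\log|\det D\Psi(\varphi_s(\mathbf p_0))|\Big|\le\sum_{j<k}\frac{dH\pi_j}{t_j}\le dHW_k.$$

By equation 16, $\det D\varphi_s(\mathbf p_0)=\det D\Psi(\mathbf p_0)/\det D\Psi(\varphi_s(\mathbf p_0))$. Hence $|\varphi_s(E)|\ge e^{-1/2}|E|$ for $|s|\le s_0$.

A point $\mathbf p\in P'$ can lie in $\varphi_s(E)$ only if $\Psi(\mathbf p)-s\mathbf v\in A$. This holds for a set of $s$ of length at most $\ell$. By Fubini's theorem,

$$2s_0e^{-1/2}|E|\le\int_{-s_0}^{s_0}|\varphi_s(E)|\,ds\le\ell\,e^{1/2}|P|.$$

Therefore $|E|/|P|\le e\,dHW_k\ell\le3dHW_k\ell$. $\square$
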